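\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\Sigma^*}
\newcommand{\OH}{\hat{H}}
\newcommand{\OO}{\hat{\Omega}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\title{\textbf{The spectrum of the operator $\Omega$\\
and the joint universality of semi-POVMs\\
in an infinite dimensional quantum system}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
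Tadaki constructed a universal semi-POVM $M$ on an infinite dimensional Hilbert space, and proved that the expectation of $\OO_M=\sum_sM(s)$ in a computable state is a Chaitin $\Omega$ number. We strengthen both the randomness and the universality in this result.

The compression of $\OO_M$ to the closed span of any infinite computable orthonormal sequence has infinitely many eigenvalues above its essential spectrum. All of them are $\Omega$ numbers, and they decrease to a real which is random relative to the halting problem. We determine exactly which limits occur. For a finite sequence every eigenvalue is an $\Omega$ number, and Tadaki's theorem is the case of one vector.

We also show that $M$ dominates finitely many lower-computable semi-POVMs with invertible elements at once, without any commutativity: its logarithm bounds the sum of their logarithms, with an error $O(\log\log d)$ on states supported on the first $d$ vectors of a computable orthonormal basis. For computable semi-POVMs the error is $O(1)$ on all states. In general the order $\log\log d$ is optimal.

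Two open problems of Tadaki are thereby settled. Every computable semi-POVM is lower-computable, and the operator-valued information content $\OH(s)$ is not subadditive up to a constant.
\end{quotation}

\begin{quotation}
\noindent\textbf{Key words:}
Chaitin's $\Omega$, universal semi-POVM, essential spectrum, relative randomness, subadditivity, Golden--Thompson inequality
\end{quotation}

\begin{quotation}
\noindent\textbf{MSC (2020)}\; 03D32, 68Q30, 81P15, 47A10, 47A63
\end{quotation}

\section{Introduction}

A universal probability $m$ dominates, up to a constant factor, every semi-measure on the set $\X$ of finite binary strings which is computable from below. Much of algorithmic information theory follows from this one property \cite{C75}. The sum $\sum_sm(s)$ is an \textit{$\Omega$ number}, that is, the halting probability of an optimal prefix-free machine, and so it is random. Moreover $m$ dominates products of such semi-measures, which is the reason why program-size complexity is subadditive.

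Tadaki \cite{T04} carried this approach over to measurements on an infinite dimensional Hilbert space $X$. He proved that there is a \textit{universal semi-POVM} $M$, which dominates each lower-computable semi-POVM. He then put $\OO_M=\sum_sM(s)$ and showed that $\ip{\OO_Mx}{x}$ is an $\Omega$ number for every computable unit vector $x$. The purpose of the present paper is to strengthen these two results.

The second result concerns only one-dimensional compressions of $\OO_M$. It does not distinguish $\OO_M$ from the scalar operator $\Omega I$, and it does not describe the values which the observable $\OO_M$ can take. We prove that the top of the spectrum of $\OO_M$ always consists of infinitely many eigenvalues of finite multiplicity,
\[
  \mu_1\ge\mu_2\ge\dotsb>\mu_\infty=\lim_{k\to\infty}\mu_k ,
\]
where every $\mu_k$ is an $\Omega$ number and $1-\mu_\infty$ is an $\Omega$ number \textit{relative to the halting problem} (Theorem \ref{spectrum}). Thus $\OO_M$, although defined without an oracle, exhibits a higher level of randomness than any $\Omega$ number. The theorem applies to the compression of $\OO_M$ to any subspace with a computable orthonormal basis, with finitely many $\mu_k$ if the subspace has finite dimension. In dimension one it gives Tadaki's result.

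\subsection{Several quantum measurements}

Universality compares $M$ with one measurement at a time. For several measurements $R_1,\dots,R_k$ the product $R_1(s_1)\dotsm R_k(s_k)$ need not be Hermitian, but if the factors are invertible we can still ask whether
\begin{equation}\label{question}
  \log R_1(s_1)+\dots+\log R_k(s_k)\leqslant\log M(s_1,\dots,s_k)+cI
\end{equation}
holds for a constant $c$. For $k=1$ this follows from universality. For $k=2$ and $R_1=R_2=M$ it is the subadditivity of $\OH(s)=-\log M(s)$, which is left open in \cite[Section 6]{T04}.

We prove \eqref{question} for computable semi-POVMs, however incompatible they are. For lower-computable semi-POVMs we prove it with an error $O(\log\log d)$ on the span of the first $d$ vectors of a computable orthonormal basis, uniformly in the outcomes (Theorem \ref{joint}). We then show that an error of this order occurs for $R_1=R_2=M$ (Theorem \ref{defect}). Hence subadditivity fails.

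\subsection{Related works}

The closest work is \cite{T04}, and we know of no later result on the spectrum of $\OO_M$ or on the subadditivity of $\OH$. In a fixed finite dimension subadditivity holds, because $m(s)I$ is then universal \cite{T03}. G\'acs \cite{G01} and Takisaka \cite{Ta14} study universal semi-density operators, which are normalized by the trace. Vit\'anyi \cite{V01} observes that no-cloning prevents subadditivity for a complexity of quantum states. In our problem the objects being described are classical strings.

The maximum of an Omega operator on Cantor space is random \cite{DHMN05}, and so is the maximum of a continuous variant of it \cite{HMMSY20}. These are commutative analogues of our statement on $\mu_1$. Reals which are random relative to the halting problem arise as probabilities of infinite computations in \cite{BDC01,BCP17}. Our proof uses the familiar device of splitting off a multiple of $\Omega$ \cite{DHN02,BS12}, which we extend to operators.

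For \eqref{question} we start from the analytic family $A_1^z\dotsm A_k^z$, which Sutter, Berta, and Tomamichel \cite{SBT17} used for their multivariate Golden--Thompson inequality. Their inequality bounds Schatten norms, whereas we need an inequality in the operator order (Lemma \ref{GT}). We also use the dyadic decomposition from the Rademacher--Menshov theorem. The strategy of moving to the most heavily loaded subspace in Section \ref{sub} is modelled on the lower bound for on-line load balancing in \cite{ANR95}.

\subsection{Organization of the paper}

Section \ref{pre} collects the definitions and the known results which we use. Section \ref{uni} extends universality to several measurements, and Section \ref{spec} treats the spectrum of $\OO_M$. Section \ref{sub} determines the order of the failure of subadditivity. Remaining questions are listed in Section \ref{dis}.

\section{Preliminaries}\label{pre}

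\subsection{Notation}

Strings are identified with positive integers, $\lambda$ is the empty string, and $\log$ has base $2$. Tuples of strings are coded as strings by fixed computable bijections, so that $M(s_1,\dots,s_k)$ makes sense.

As in \cite{T04}, $X$ is an infinite dimensional complex Hilbert space with an effectively separable computability structure \cite{PR89}. We fix a computable orthonormal basis $\{e_i\}_{i\ge1}$. The span of $e_1,\dots,e_d$ is $X_d$, and $I_d$ is the projection onto it. We write $T[x]=\ip{Tx}{x}$, and $vv^*$ is the operator $x\mapsto\ip{x}{v}v$. A Hermitian operator $T$ is \textit{elementary} if $T=I_dTI_d$ for some $d$ and its matrix entries have rational real and imaginary parts. For elementary $T$ and rational $q$ we can decide whether $T+qI\geqslant0$.

The logarithm is operator monotone. We use two more facts about a positive invertible operator $T$. First, Jensen's inequality gives
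\begin{equation}\label{jensen}
  (\log T)[x]\le\log(T[x])\qquad(\|x\|=1).
\end{equation}
Second, if $G$ is positive and invertible on a closed subspace $Y$ and $T\geqslant G\oplus0$, then
\begin{equation}\label{support}
  (\log T)[x]\ge(\log G)[x]\qquad(x\in Y).
\end{equation}
To see this, add $\eta I$ to both operators, take logarithms, and let $\eta\downarrow0$.

\subsection{Algorithmic information theory}

A real is \textit{left-c.e.} if it is the limit of a computable nondecreasing sequence of rationals. Random means Martin-L\"of random, and $\emptyset'$ is the halting problem. We fix an optimal prefix-free machine $U$ with halting probability $\Omega_U$. The function $P_U(s)=\sum_{U(p)=s}2^{-|p|}$ is a universal probability \cite{C75}.

\begin{theorem}[\cite{C75,CHKW01,KS01,DHN02}]\label{classical}\
\begin{enumerate}
\item The $\Omega$ numbers are exactly the random left-c.e.\ reals in $(0,1)$.
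\item A left-c.e.\ real $\alpha$ is random if and only if, for every left-c.e.\ real $\beta$, the real $\alpha-\varepsilon\beta$ is left-c.e.\ for all sufficiently small rational $\varepsilon>0$.
\end{enumerate}
Both statements also hold relative to $\emptyset'$.
\end{theorem}

By (ii), the sum of a left-c.e.\ real and a positive rational multiple of an $\Omega$ number is random.

\subsection{Semi-POVMs}

A \textit{semi-POVM} is a family of positive operators $R(s)$, $s\in\X$, with $\sum_sR(s)\leqslant I$. Limits and sums of operators are taken in the strong sense.

\begin{definition}[\cite{T04}]
A semi-POVM $R$ is computable if $\{R(s)e_i\}$ is a computable double sequence in $X$. It is lower-computable if there is a computable family of positive elementary operators $f(n,s)$ such that $f(n,s)-2^{-n}I$ is nondecreasing in $n$ and converges to $R(s)$. A lower-computable semi-POVM $M$ is universal if each lower-computable semi-POVM $R$ satisfies $cR(s)\leqslant M(s)$ for some $c>0$ and all $s$.
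\end{definition}

Universal semi-POVMs exist \cite[Theorem 3.21]{T04}. Each of them satisfies $M(s)\geqslant c2^{-s}I$ for some $c>0$ \cite[Proposition 4.1]{T04}, so $\OH(s)=-\log M(s)$ is a bounded operator. We call $f$ a \textit{monotone approximation} of $R$ if $f(n,s)$ itself is nondecreasing in $n$.

\begin{lemma}[{\cite[Lemma 3.22]{T04}}]\label{plus}
If $R$ is a lower-computable semi-POVM, then $R^+(s)=\frac12R(s)+2^{-s-1}I$ is a lower-computable semi-POVM with a monotone approximation.
\end{lemma}

If $M$ is universal, then so is $M^+$. We have $\OO_{M^+}=(\OO_M+I)/2$, and $\|\log M^+(s)-\log M(s)\|$ is bounded in $s$.

\begin{lemma}\label{criterion}
Let $R$ be a semi-POVM. Suppose that $R(s)$ is the limit of a nondecreasing sequence of positive operators $G(n,s)$ which can be approximated in norm by elementary operators, effectively in $n$, $s$, and the precision. Then $R$ is lower-computable.
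\end{lemma}

\begin{proof}
Put $\eta=2^{-n-4}$ and find an elementary $T=I_dTI_d$ within $\eta$ of $G(n,s)$. Then $f(n,s)=T+\eta I_d$ is positive and within $2^{-n-3}$ of $G(n,s)$. It converges to $R(s)$, and $f(n+1,s)-f(n,s)\geqslant-2^{-n-1}I$.
\end{proof}

\section{Extension of universality}\label{uni}

\subsection{Computable semi-POVMs}

In \cite[Theorem 3.18]{T04} a computable semi-POVM is shown to be lower-computable when its elements have finite and uniformly computable Hilbert--Schmidt norms. Remark 3.19 there asks whether this assumption can be dropped. It can.

\begin{theorem}\label{computable}
Every computable semi-POVM $R$ is lower-computable.
\end{theorem}

\begin{proof}
The square root is an effective uniform limit of rational polynomials on $[0,1]$, and $0\leqslant R(s)\leqslant I$. Hence the vectors $v_{s,i}=R(s)^{1/2}e_i$ form a computable double sequence. Apply Lemma \ref{criterion} to
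$G(n,s)=\sum_{i\le n}v_{s,i}v_{s,i}^*=R(s)^{1/2}I_nR(s)^{1/2}$.
\end{proof}

\subsection{Joint universality}

For a unit vector $x$ we put
\[
  \Lambda(x)=\sum_{i=1}^\infty|\ip{x}{e_i}|^2\log\log(i+3)\in[1,\infty].
\]
In particular, $\Lambda(x)\le\log\log(d+3)$ for $x\in X_d$.

\begin{theorem}\label{joint}
Let $M$ be a universal semi-POVM, let $k\ge2$, and let $R_1,\dots,R_k$ be semi-POVMs with invertible elements. For $\bs=(s_1,\dots,s_k)$ put
\[
  D(\bs)=\log R_1(s_1)+\dots+\log R_k(s_k)-\log M(\bs).
\]
\begin{enumerate}
\item If $R_1,\dots,R_k$ are computable, there is a $c$ such that $D(\bs)\leqslant cI$ for all $\bs$.
\item If $R_1,\dots,R_k$ are lower-computable, then for each $\varepsilon>0$ there is a $c$ such that
\[
  D(\bs)[x]\le\bigl(4(k-1)+\varepsilon\bigr)\Lambda(x)+c
\]
for all $\bs$ and all unit vectors $x$, computable or not.
\end{enumerate}
\end{theorem}

Invertibility serves to make the logarithms bounded. Without it, the theorem applies to $R_\nu^+\geqslant R_\nu/2$.

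The proof needs three lemmas. Let $d\gamma=\pi^{-1/2}e^{-\theta^2}d\theta$ on the real line. For positive invertible operators $A_1,\dots,A_k$ on a Hilbert space, put $F(z)=A_1^z\dotsm A_k^z$ and
\[
  \Gamma(A_1,\dots,A_k)=\int\bigl(F(z)^*F(z)+F(z)F(z)^*\bigr)\,d\gamma,
  \qquad z=\tfrac12+\iu\theta .
\]
This operator is positive and invertible.

\begin{lemma}\label{GT}
$\log A_1+\dots+\log A_k\leqslant\log\Gamma(A_1,\dots,A_k)+24I$.
\end{lemma}

\begin{proof}
Put $G(z)=e^{z^2/2}F(z)$, and let $P_j$ be the spectral projection of $\Gamma$ for $(2^{j-1},2^j]$. Only finitely many $P_j$ are nonzero. For a unit vector $y$ in the range of $P_j$, consider the entire function $h(z)=2^{-jz}G(z)y$. It decays rapidly in the strip $0\le\re z\le1/2$. Since $F(\iu\theta)$ is unitary and $\Gamma[y]\le2^j$,
\[
  \int\|h(\iu\theta)\|^2d\theta=\sqrt\pi,\qquad
  \int\|h(\tfrac12+\iu\theta)\|^2d\theta\le e^{1/4}\sqrt\pi .
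\]
Let $\re z=1/4$. Cauchy's formula for the strip, the Cauchy--Schwarz inequality, and $\int(\theta^2+1/16)^{-1}d\theta=4\pi$ give
\[
  \|h(z)\|\le\frac{\sqrt{4\pi}}{2\pi}\,\pi^{1/4}(1+e^{1/8})<2 .
\]
Thus $\|G(z)P_j\|\le2^{1+j/4}$. The same argument for $G(\bar z)^*$, using the second summand of $\Gamma$, gives $\|P_jG(z)\|\le2^{1+j/4}$.

Now put $J(z)=\Gamma^{-z/2}G(z)\Gamma^{-z/2}$. On the line $\re z=1/4$ we obtain
\[
  \|P_iJ(z)P_j\|\le2^{1+\min(i,j)/4-(i+j-2)/8}=2^{5/4-|i-j|/8}.
\]
Summing over the diagonals of this block matrix, we get
$\|J(z)\|\le2^{5/4}\sum_{l\in\mathbb Z}2^{-|l|/8}<2^6$.
On the line $\re z=0$ we have $\|J(z)\|\le1$, and $J$ is bounded between the two lines. By the three lines theorem, $\|J(t)\|\le2^{24t}$ for $0\le t\le1/4$. Since
\[
  J(t)=I+t\,(\ln A_1+\dots+\ln A_k-\ln\Gamma)+O(t^2),
\]
the lemma follows on letting $t\downarrow0$.
\end{proof}

The operator $\Gamma$ is not monotone in its arguments, so we cannot simply substitute approximations from below into it. The next two lemmas bound the cost of following such approximations. In the rest of this section $z=\frac12+\iu\theta$ and $0^z=0$.

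\begin{lemma}\label{square}
Let $0\leqslant W_0\leqslant\dots\leqslant W_n\leqslant A$ be matrices, and let $aI\leqslant A\leqslant bI$ with $a>0$. Put $\Delta_i=W_i^z-W_{i-1}^z$. Then
\[
  \sum_{i=1}^n\Delta_i^*\Delta_i\leqslant\cosh^2(\pi\theta)\,\bigl(4+\ln(b/a)\bigr)^2A .
\]
\end{lemma}

\begin{proof}
For $u>0$ let $E_i(u)=W_i(W_i+uI)^{-1}-W_{i-1}(W_{i-1}+uI)^{-1}$. These matrices are positive, and their sum is at most $A(A+uI)^{-1}$. Hence
\[
  \sum_iE_i(u)^2\leqslant\min(1,b/u)\,A(A+uI)^{-1}.
\]
We bound the right side by $I$ for $u<a$, by $A/u$ for $a\le u\le b$, and by $bA/u^2$ for $u>b$. With $\phi(u)=\min(\sqrt{u/a},1,\sqrt{b/u})$ this gives
\[
  \int_0^\infty\sum_iE_i(u)^2\frac{du}{\phi(u)}\leqslant\bigl(4+\ln(b/a)\bigr)A,
  \qquad
  \int_0^\infty\phi(u)\frac{du}{u}=4+\ln(b/a).
\]
The identity $t^z=\pi^{-1}\sin(\pi z)\int_0^\infty u^{z-1}t(t+u)^{-1}du$ shows that
\[
  \|\Delta_ix\|\le\cosh(\pi\theta)\int_0^\infty u^{-1/2}\|E_i(u)x\|\,du .
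\]
Apply the Cauchy--Schwarz inequality with the weight $\phi$, and sum over $i$.
\end{proof}

\begin{lemma}\label{chain}
Let $L\ge1$ be an integer and $d\le2^L$. Let $B_n(s)$ be a computable family of positive $d\times d$ matrices with rational complex entries, nondecreasing in $n$, whose limits satisfy $\sum_sB(s)\leqslant I$. Put
\[
  Z_n(s)=B_n(s)+\bigl(d^{-1}\tr B_n(s)+2^{-s}\bigr)I,\qquad Z(s)=\lim_nZ_n(s),
\]
so that $\sum_sZ(s)\leqslant3I$. Uniformly in these data, we can enumerate finite lists $\mathcal D(s)$ of computable matrix-valued functions of $\theta$ with the following properties, where $C$ is an absolute constant.
\begin{enumerate}
\item Both $\sum_s\sum_{\Delta\in\mathcal D(s)}\Delta^*\Delta$ and $\sum_s\sum_{\Delta\in\mathcal D(s)}\Delta\Delta^*$ are at most $CL^3\cosh^2(\pi\theta)I$.
\item For each $s$ there is an $A(s)$ with $Z(s)/2\leqslant A(s)\leqslant Z(s)$ such that $A(s)^z$ is the sum of a sublist of $\mathcal D(s)$ of length at most $CL$.
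\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s$. Put $W_0=0$ and $W_1=Z_1(s)$. For $i\ge1$, let $W_{i+1}$ be the first $Z_n(s)$ for which $Z_n(s)\leqslant2W_i$ fails, if there is one. Then $W_i\leqslant W_{i+1}\leqslant3I$ and $\det W_{i+1}\ge2\det W_i>0$. So there is a last term $W_N$, and $A(s)=W_N$ lies between $Z(s)/2$ and $Z(s)$.

For $i\ge1$ the ratio of the extreme eigenvalues of $W_i$ is at most $d+1\le2^{L+1}$. Put $l=2L+2$ and $h=2^l$. Comparing determinants, we get
\begin{equation}\label{growth}
  W_{i+h}\geqslant2^{h/d-2L-2}\|W_i\|I\geqslant2W_i\qquad(1\le i\le N-h).
\end{equation}
As soon as the matrices involved are defined, we put into $\mathcal D(s)$ the functions
\[
  W_{ah}^z\quad(a\ge1),\qquad
  W_{(a+1)2^p}^z-W_{a2^p}^z\quad(a\ge0,\ 0\le p<l).
\]
The binary expansion of $N\bmod h$ expresses $W_N^z$ as a telescoping sum of at most $l+1$ of them. This proves (ii).

By \eqref{growth}, the functions of the first kind contribute $\sum_aW_{ah}\leqslant2A(s)$ to $\sum\Delta^*\Delta$. By Lemma \ref{square}, for each $p$ those of the second kind contribute at most $\cosh^2(\pi\theta)(L+5)^2A(s)$. Summing over $p$ and $s$ gives the first bound in (i). The second follows because $\Delta(\theta)^*=\Delta(-\theta)$.
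\end{proof}

\begin{proof}[Proof of Theorem \ref{joint}]
(i) Put $N(\bs)=\frac12\Gamma(R_1(s_1),\dots,R_k(s_k))$. We have $(A^z)^*A^z=A^z(A^z)^*=A$. Hence summing $F^*F$ successively over $s_1,\dots,s_k$ gives at most $I$, and so does summing $FF^*$ in the reverse order. Thus $N$ is a semi-POVM.

The function $(t,\theta)\mapsto t^z$ is computable on $[0,1]\times\mathbb R$. By effective polynomial approximation, $R_\nu(s)^zx$ is computable from $s$, $\theta$, and $x$. These operators are contractions and $\gamma$ has computable tails, so $N$ is computable. By Theorem \ref{computable}, $M(\bs)\geqslant c'N(\bs)$ for some $c'>0$. Lemma \ref{GT} now gives (i).

(ii) Let $Y_1=X_4$. For $j\ge2$, let $Y_j$ be spanned by the $e_i$ with $2^{2^{j-1}}<i\le2^{2^j}$. Let $Q_j$ be the projection onto $Y_j$. For each $\nu$ and $j$, apply Lemma \ref{chain} with $L=2^j$ to the compression to $Y_j$ of a monotone approximation of $R_\nu^+$. We obtain $Z_{\nu j}(s)$, $A_{\nu j}(s)$, and $\mathcal D_{\nu j}(s)$. Define on $Y_j$
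\[
  N_j(\bs)=\int\Bigl(\sum_EE^*Z_{1j}(s_1)E+\sum_{E'}E'Z_{kj}(s_k)E'^*\Bigr)d\gamma .
\]
Here $E=\Delta_2\dotsm\Delta_k$ and $E'=\Delta_1\dotsm\Delta_{k-1}$, and the sums run over all choices of $\Delta_\nu\in\mathcal D_{\nu j}(s_\nu)$.

We sum over $\bs$ from the innermost factor outwards, using Lemma \ref{chain} (i). Every power of $\cosh(\pi\theta)$ is $\gamma$-integrable, so
$\sum_{\bs}N_j(\bs)\leqslant C_k2^{3(k-1)j}Q_j$
for an integer $C_k$ depending only on $k$. Therefore
\[
  N(\bs)=\bigoplus_jC_k^{-1}2^{-3(k-1)j}N_j(\bs)
\]
is a semi-POVM. It is lower-computable by Lemma \ref{criterion}: at step $n$ we use the blocks $j\le n$, the list entries enumerated so far, and the $n$-th approximations of $Z_{1j}$ and $Z_{kj}$.

By Lemma \ref{chain} (ii) and the inequality $(\sum_{i=1}^nT_i)^*(\sum_{i=1}^nT_i)\leqslant n\sum_{i=1}^nT_i^*T_i$,
\[
  \Gamma_j(\bs):=\Gamma\bigl(A_{1j}(s_1),\dots,A_{kj}(s_k)\bigr)\leqslant(C2^j)^{k-1}N_j(\bs).
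\]
Universality thus gives $M(\bs)\geqslant c'\bigoplus_j2^{-4(k-1)j}\Gamma_j(\bs)$ for some $c'>0$. Let $x=\sum_{j\le n}x_j$ be a unit vector with $x_j\in Y_j$. By \eqref{support} and Lemma \ref{GT},
\begin{equation}\label{low}
  (\log M(\bs))[x]\ge\sum_{j\le n}\Bigl(\sum_\nu(\log A_{\nu j}(s_\nu))[x_j]-4(k-1)j\|x_j\|^2\Bigr)+\log c'-24 .
\end{equation}

On the other hand, $Q_jR_\nu(s)Q_j\leqslant4A_{\nu j}(s)$ and $\frac12+\sum_j\frac1{2j(j+1)}=1$. The Cauchy--Schwarz inequality therefore gives
\[
  R_\nu(s)\leqslant\sum_{j\le n}8j(j+1)A_{\nu j}(s)+2\Bigl(I-\sum_{j\le n}Q_j\Bigr).
\]
The right side is block diagonal. Taking logarithms and comparing with \eqref{low}, we get
\[
  D(\bs)[x]\le\sum_{j\le n}\bigl(4(k-1)j+k\log(8j(j+1))\bigr)\|x_j\|^2-\log c'+24 .
\]
Now $k\log(8j(j+1))-\varepsilon j$ is bounded above, and $j\le1+\log\log(i+3)$ whenever $e_i\in Y_j$. This proves (ii) for finitely supported $x$. Since $D(\bs)$ is bounded, the general case follows by passing to the limit along $I_dx/\|I_dx\|$.
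\end{proof}

\section{Spectrum of the extension of Chaitin's $\Omega$}\label{spec}

Let $Y\ne\{0\}$ be the closed span of a finite or infinite computable orthonormal sequence $\{y_i\}$. For a bounded Hermitian operator $S$ on $X$ and a positive integer $k\le\dim Y$, put
\[
  \mu_k(S)=\sup_{\substack{K\subset Y\\ \dim K=k}}\ \min_{\substack{x\in K\\ \|x\|=1}}S[x].
\]
Let $S_Y$ be the compression of $S$ to $Y$. We recall the min-max principle \cite[Section XIII.1]{RS78}. If $\dim Y<\infty$, the $\mu_k(S)$ are the eigenvalues of $S_Y$. If $\dim Y=\infty$, they are nonincreasing, and their limit $\mu_\infty(S)$ is the maximum of the essential spectrum of $S_Y$. The spectrum above $\mu_\infty(S)$ then consists of those $\mu_k(S)$ which exceed $\mu_\infty(S)$, and these are eigenvalues, listed with their finite multiplicities. A compact perturbation of $S$ does not change $\mu_\infty(S)$.

\begin{theorem}\label{spectrum}
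Let $Y$ be as above, and let $M$ be a universal semi-POVM.
\begin{enumerate}
\item For every positive integer $k\le\dim Y$, the real $\mu_k(\OO_M)$ is an eigenvalue of $(\OO_M)_Y$ of finite multiplicity, and it is an $\Omega$ number.
\item If $\dim Y=\infty$, then $1-\mu_\infty(\OO_M)$ is an $\Omega$ number relative to $\emptyset'$, and $\mu_k(\OO_M)>\mu_\infty(\OO_M)$ for all $k$.
\item Conversely, for fixed $Y$ and $k$, every $\Omega$ number is $\mu_k(\OO_{M'})$ for some universal $M'$. If $\dim Y=\infty$, every $\Omega$ number relative to $\emptyset'$ is $1-\mu_\infty(\OO_{M'})$ for some universal $M'$.
\end{enumerate}
\end{theorem}

For $Y=\C x$, part (i) is \cite[Theorem 4.4]{T04}. For $Y=X$ and $k=1$, it says that the probability of obtaining some string as an outcome attains a maximum over all states, and that this maximum is an $\Omega$ number.

We need two lemmas. Universality gives only an inequality between limits, and the first lemma turns it into an effective decomposition.

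\begin{lemma}\label{split}
Let $M$ be universal. Let $T\leqslant I$ be the limit of a computable sequence $0=T_0\leqslant T_1\leqslant\dotsb$ of elementary operators. Then there is a rational $\varepsilon>0$ such that the reals $\mu_k(\OO_M-\varepsilon T)$ are left-c.e., uniformly in $k$.
\end{lemma}

\begin{proof}
Since $\OO_M=2\OO_{M^+}-I$, we may assume that $M$ has a monotone approximation $f$. The operators $O_n=\sum_{s\le n}f(n,s)$, with $O_0=0$, increase to $\OO_M$. Applying universality to the semi-POVM $s\mapsto T_s-T_{s-1}$, we find a rational $c>0$ with
\begin{equation}\label{tail}
  \OO_M-O_n\geqslant\sum_{s>n}M(s)\geqslant c(T-T_n)\qquad(n\ge0).
\end{equation}

We use the following observation. If positive operators $G_n$ increase to $G$, if $F\leqslant G$ has finite rank, and if $\eta>0$, then $F\leqslant G_n+\eta I$ for all large $n$. Otherwise there are unit vectors $x_n$ with $F[x_n]>G_n[x_n]+\eta$. Let $x$ be the weak limit of a subsequence. The form of $F$ is weakly continuous, and that of each $G_l$ is weakly lower semicontinuous. Hence $F[x]\ge G_l[x]+\eta$ for every $l$, contradicting $F\leqslant G$.

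Put $n_0=0$ and $n_1=1$. Given $n_j$ and $n_{j+1}$, search for $n_{j+2}>n_{j+1}$ such that
\[
  D_j=O_{n_{j+2}}-O_{n_j}+2^{-j}I-c\,(T_{n_{j+1}}-T_{n_j})\geqslant0 .
\]
The condition is decidable, and the search ends by \eqref{tail} and the observation. Telescoping gives $\sum_{j\ge0}D_j=2\OO_M-O_1+2I-cT$. Thus the operators $S_n=\frac12(O_1-2I+\sum_{j\le n}D_j)$ increase to $S=\OO_M-\frac c2T$.

The convergence is uniform on the unit sphere of any finite dimensional subspace. Also, every finite dimensional subspace of $Y$ is a limit of subspaces of the algebraic span of the $y_i$. So $\mu_k(S)$ is the supremum, over $n$ and $l\ge k$, of the $k$-th largest eigenvalue of the matrix $(\ip{S_ny_i}{y_j})_{i,j\le l}$. These eigenvalues are uniformly computable.
\end{proof}

The second lemma is a known representation (see \cite{ZW01}). We include its short proof.

\begin{lemma}\label{limit}
If $\beta\in(0,1)$ and $-\beta$ is left-c.e.\ relative to $\emptyset'$, then $\beta$ is the limit of uniformly left-c.e.\ reals $\beta_i\in[0,1]$.
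\end{lemma}

\begin{proof}
Let $\{q_j\}$ enumerate the rationals in $[0,1]$. There is a decidable relation $\varphi$ such that $q_j>\beta$ if and only if $\exists a\,\forall b\;\varphi(j,a,b)$. Put
\[
  \beta_i=\min\bigl(\{1\}\cup\{q_j\mid j\le i\ \&\ \exists a\le i\;\forall b\;\varphi(j,a,b)\}\bigr).
\]
Then $\beta_i\to\beta$. Restricting $b$ to $b\le n$ gives rational approximations of $\beta_i$ which are nondecreasing in $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spectrum}]
Write $\mu_k=\mu_k(\OO_M)\in[0,1]$. Apply Lemma \ref{split} to $T=\Omega_UI$, with $T_n=\omega_nI_n$ for computable nonnegative rationals $\omega_n\uparrow\Omega_U$. We get
\[
  \mu_k=\mu_k(\OO_M-\varepsilon T)+\varepsilon\Omega_U ,
\]
where the first summand is left-c.e. By Theorem \ref{classical}, $\mu_k$ is an $\Omega$ number. This proves (i) if $\dim Y<\infty$.

Let $\dim Y=\infty$. Fix an $\Omega$ number $\Omega'$ relative to $\emptyset'$, and take $\beta_i\to1-\Omega'$ from Lemma \ref{limit}. Apply Lemma \ref{split} to $T=\sum_i\beta_ie_ie_i^*$, and put $S=\OO_M-\varepsilon T$ with the new $\varepsilon$. The operator $T-(1-\Omega')I$ is compact, so
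\[
  1-\mu_\infty=\bigl(1-\varepsilon-\mu_\infty(S)\bigr)+\varepsilon\Omega' .
\]
The $\mu_k(S)$ are uniformly computable from $\emptyset'$. Hence $-\mu_\infty(S)=\sup_k(-\mu_k(S))$ is left-c.e.\ relative to $\emptyset'$. By Theorem \ref{classical}, $1-\mu_\infty$ is an $\Omega$ number relative to $\emptyset'$. In particular $\mu_\infty$ is not computable from $\emptyset'$, whereas each $\mu_k$ is. Therefore $\mu_k>\mu_\infty$, and the min-max principle completes the proof of (i) and (ii).

For (iii), let $\varepsilon\in(0,1)$ be rational and let $T\leqslant(1-\varepsilon)I$ be as in Lemma \ref{split}. Adding $T$ to the element of $\varepsilon M$ at $\lambda$ gives a universal semi-POVM $M'$ with $\OO_{M'}=\varepsilon\OO_M+T$.

If $\alpha$ is an $\Omega$ number, choose $\varepsilon<\min(\alpha,1-\alpha)$ so small that $\beta=\alpha-\varepsilon\mu_k$ is left-c.e. Then $0<\beta<1-\varepsilon$, and $T=\beta I$ gives $\mu_k(\OO_{M'})=\alpha$.

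If $1-\alpha$ is an $\Omega$ number relative to $\emptyset'$, choose $\varepsilon<\min(\alpha,1-\alpha)$ so small that $(1-\alpha)-\varepsilon(1-\mu_\infty)$ is left-c.e.\ relative to $\emptyset'$. Lemma \ref{limit} then applies to $\beta=\alpha-\varepsilon\mu_\infty\in(0,1-\varepsilon)$, and $T=\sum_i\min(\beta_i,1-\varepsilon)e_ie_i^*$ gives $\mu_\infty(\OO_{M'})=\alpha$.
\end{proof}

Theorem \ref{spectrum} cannot be extended to all isolated eigenvalues.

\begin{proposition}
There is a universal semi-POVM $M$ such that the least point of the spectrum of $\OO_M$ is a simple isolated eigenvalue equal to $1/4$.
\end{proposition}

\begin{proof}
Let $p_1,p_2,\dotsc$ be a computable enumeration of the domain of $U$ without repetition. Put $w=\sum_j2^{-|p_j|/2}e_{j+1}$ and $u=e_1-w$. These vectors have computable coordinates, and $\|w\|^2=\Omega_U<1$. Define $Lx=x-\ip{x}{e_1}u$. Then $Le_1=w$ and $Le_i=e_i$ for $i\ge2$. Thus $\|L\|^2\le2$, the kernel of $L$ is $\C u$, and its range is the closed subspace $e_1^\perp$.

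Let $P(s)$ be the projection onto the closed span of the $e_{j+1}$ with $U(p_j)=s$, together with $e_1$ if $s=\lambda$. Then $P$ is lower-computable and $\sum_sP(s)=I$. Take a universal $M_0$ with a monotone approximation $f$, and put
\[
  M(s)=\tfrac14P(s)+\tfrac14L^*M_0(s)L .
\]
This is a semi-POVM. Since $I_dL=I_dLI_d$, the operators $L^*f(n,s)L$ are computable finite matrices. So $M$ is lower-computable by Lemma \ref{criterion}. We have $\OO_M=\frac14I+\frac14L^*\OO_{M_0}L$ with $\OO_{M_0}$ positive and invertible, which gives the assertion about the spectrum.

It remains to prove universality. The reals $f(n,s)[u]$ are uniformly computable, so $s\mapsto M_0(s)[u]/2$ is a lower-computable semi-measure. Hence $M_0(s)[u]\le CP_U(s)\le C\,P(s)[u]$ for a constant $C$. For any $x$ we have $x-Lx\in\C u$, and therefore
\begin{align*}
  M_0(s)[x]&\le2M_0(s)[Lx]+2C\,P(s)[x-Lx]\\
  &\le2M_0(s)[Lx]+4C\,P(s)[Lx]+4C\,P(s)[x].
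\end{align*}
As $M_0$ dominates $P$, the right side is at most a constant times $M(s)[x]$.
\end{proof}

\section{Subadditivity of the operator-valued information content}\label{sub}

Fix a universal semi-POVM $M$, and let $\OH(s)=-\log M(s)$. We measure the failure of subadditivity on $X_d$ by
\[
  \delta(d)=\sup\Bigl\{\bigl(\OH(s,t)-\OH(s)-\OH(t)\bigr)[x]\Bigm|s,t\in\X,\ x\in X_d,\ \|x\|=1\Bigr\}.
\]

\begin{theorem}\label{defect}
As $d\to\infty$,
\[
  \log\log d-\log\log\log d-O(1)\le\delta(d)\le(4+o(1))\log\log d .
\]
In particular, there is no $c$ such that $\OH(s,t)\leqslant\OH(s)+\OH(t)+cI$ for all $s$ and $t$.
\end{theorem}

For the lower bound we consider the measurement which, on a basis vector, reports a random small set containing its index. Two independent reports always intersect, whereas two uniformly random small sets rarely do. The next lemma shows that a slight enlargement of this measurement dominates the uniform distribution on a prescribed superposition.

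Let $n\ge2$ and $r=n^2$, and let $q$ be the least power of $4$ with $q\ge2n^5$. Let $\mathcal S$ be the family of $r$-element subsets of $[q]=\{1,\dots,q\}$, and put $p=1/\#\mathcal S$. For $a\in\mathcal S$, let $P_a$ be the corresponding coordinate projection in $\C^q$, and put $A_a=p(q/r)P_a$. Then $\sum_aA_a=I$. Let $\Psi$ be the Walsh--Hadamard orthonormal basis of $\C^q$. Its vectors have the rational coordinates $\pm q^{-1/2}$.

\begin{lemma}\label{enlarge}
For each $\psi\in\Psi$ we can compute rational matrices $A_a^\psi$, $a\in\mathcal S$, such that
\[
  A_a^\psi\geqslant A_a,\qquad
  A_a^\psi\geqslant\frac{n}{n+1}\,p\,\psi\psi^*,\qquad
  \sum_aA_a^\psi\leqslant\Bigl(1+\frac1n\Bigr)I .
\]
\end{lemma}

\begin{proof}
Put $v_a=(q/r)P_a\psi$, $g_a=v_a-\psi$, and $A_a^\psi=A_a+np\,g_ag_a^*$. The first inequality is clear. Since $v_a$ lies in the range of $P_a$ and $\|v_a\|^2=q/r$, we have $A_a\geqslant p\,v_av_a^*$. The second inequality now follows from
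$\psi\psi^*\leqslant(1+1/n)(v_av_a^*+n\,g_ag_a^*)$.

Next, $g_a\perp\psi$ and $\|g_a\|^2=q/r-1$. After changing the signs of some coordinates, we may assume that $\psi$ is constant. Then $\sum_ap\,g_ag_a^*$ commutes with all permutations of the coordinates and annihilates $\psi$, so it is a multiple of $I-\psi\psi^*$. By its trace, the multiple is $(q/r-1)/(q-1)\le1/r$. This gives the third inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{defect}]
The upper bound is Theorem \ref{joint} (ii) with $R_1=R_2=M$. For the lower bound we may replace $M$ by $M^+$, and so assume that $M$ has a monotone approximation $f$. We build one lower-computable semi-POVM $R$ while observing $f$.

Divide the basis $\{e_i\}$ into consecutive blocks, one for each $n\ge2$, and identify block $n$ with the standard basis of $(\C^q)^{\otimes n}$. Code the tuples $\ba=(a_1,\dots,a_n)\in\mathcal S^n$ injectively and computably by strings, using disjoint sets of strings for different $n$. The operator $R(\ba)$ will be supported on block $n$, and $R$ is zero on unused strings. The following procedure is run in parallel for all $n$.

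It has stages $k=0,\dots,n$. When stage $k$ begins, vectors $\psi_1,\dots,\psi_k\in\Psi$ have been chosen, and we raise $R(\ba)$ to
\[
  R_k(\ba)=\tfrac13\,A_{a_1}^{\psi_1}\otimes\dots\otimes A_{a_k}^{\psi_k}\otimes A_{a_{k+1}}\otimes\dots\otimes A_{a_n}.
\]
By Lemma \ref{enlarge}, these operators increase with $k$, and their sum over $\ba$ has norm at most $\frac13(1+1/n)^n<1$. The blocks are mutually orthogonal. Hence $R$ is a lower-computable semi-POVM whichever stages are reached, and $M(s)\geqslant cR(s)$ for some $c>0$ which does not depend on $n$.

For $u=(u_{k+1},\dots,u_n)\in[q]^{n-k}$, let $x_u$ be the tensor product of $\psi_1,\dots,\psi_k$ and the standard basis vectors with indices $u_{k+1},\dots,u_n$. Let $\pi_u$ be the product distribution on $\mathcal S^n$ under which $a_i$ is uniform for $i\le k$, and uniform among the sets containing $u_i$ for $i>k$. Its nonzero values equal $p^n(q/r)^{n-k}$. Since $(n/(n+1))^k>1/3$, Lemma \ref{enlarge} gives
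\begin{equation}\label{request}
  R_k(\ba)\geqslant\tfrac19\,\pi_u(\ba)\,x_ux_u^* .
\end{equation}
Let $\mathcal F_k$ be the set of pairs $(\ba,\bb)$ such that $a_i\cap b_i=\emptyset$ for $i\le k$ and $a_i\cap b_i\ne\emptyset$ for $i>k$. The sets $\mathcal F_0,\dots,\mathcal F_n$ are pairwise disjoint. Two independent uniform members of $\mathcal S$ meet with probability at most $r^2/q$, so
\begin{equation}\label{mass}
  \sum_{(\ba,\bb)\in\mathcal F_k}\pi_u(\ba)\pi_u(\bb)\ge1-\frac{nr^2}{q}\ge\frac12 .
\end{equation}

At stage $k$ we wait for an $l$ such that
\begin{equation}\label{wait}
  f\bigl(l,(\ba,\bb)\bigr)[x_u]\ge\frac2n\,\pi_u(\ba)\pi_u(\bb)
  \quad\text{for all $u$ and all }(\ba,\bb)\in\mathcal F_k .
\end{equation}
This is a finite set of rational inequalities. If such an $l$ appears, the stage ends, and we put $W_k=\sum_{(\ba,\bb)\in\mathcal F_k}f(l,(\ba,\bb))$.

Let $\tau_k(W)$ be the average of $W[x_u]$ over $u$. It is the normalized trace of the compression of $W$ to $\psi_1\otimes\dots\otimes\psi_k\otimes(\C^q)^{\otimes(n-k)}$. By \eqref{mass} and \eqref{wait}, $\tau_k(W_k)\ge1/n$. If $k<n$, the average of $\tau_{k+1}$ over the $q$ choices of $\psi_{k+1}$ is $\tau_k$. We can therefore effectively choose $\psi_{k+1}$ with
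\[
  \tau_{k+1}(W_0+\dots+W_k)\ge\tau_k(W_0+\dots+W_k),
\]
and we go on to stage $k+1$.

If all $n+1$ stages ended, we would have $\tau_n(W_0+\dots+W_n)\ge(n+1)/n>1$. But the $\mathcal F_k$ are disjoint, so $W_0+\dots+W_n\leqslant\OO_M\leqslant I$. Hence some stage $k$ never ends. As $f$ is monotone, one of the inequalities \eqref{wait} fails for every $l$. For the corresponding $u$, $\ba$, and $\bb$ we have $\pi_u(\ba)\pi_u(\bb)>0$ and
$M(\ba,\bb)[x_u]\le\frac2n\pi_u(\ba)\pi_u(\bb)$.
By \eqref{jensen},
\[
  \OH(\ba,\bb)[x_u]\ge\log n-1-\log\pi_u(\ba)-\log\pi_u(\bb).
\]
By \eqref{request} and \eqref{support}, $\OH(\ba)[x_u]\le-\log\pi_u(\ba)+\log(9/c)$, and likewise for $\bb$. Thus
\[
  \bigl(\OH(\ba,\bb)-\OH(\ba)-\OH(\bb)\bigr)[x_u]\ge\log n-1-2\log(9/c).
\]

Finally, the blocks up to $n$ have total dimension at most $n(8n^5)^n\le2^{9n\log n}$. For large $d$ take $n=\lfloor\log d/(9\log\log d)\rfloor$. Then $x_u\in X_d$, and the lower bound follows.
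\end{proof}

\section{Discussion}\label{dis}

Tadaki attributed the difficulty of subadditivity to non-commutativity. Theorem \ref{joint} (i) shows that, for computable measurements, non-commutativity costs only a constant. The unbounded loss in Theorem \ref{defect} arises when it is combined with approximation from below: weight given to pairs of outcomes at an early stage cannot be taken back after the measurement has been enlarged.

We have determined the order of $\delta(d)$, but not its leading constant, for which our bounds are $1$ and $4$. We also do not know the order of the loss as a function of the lengths of $s$ and $t$, when the state is unrestricted. Finally, Theorem \ref{spectrum} describes the spectrum of $\OO_M$ only from the top of the essential spectrum upwards. It would be interesting to know whether the essential spectrum must have positive Lebesgue measure, and whether it can consist of random reals only.

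\end{document}
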